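# Center hyperplanes of separated gauge balls: a sharp Helly-type theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite family of translates of a convex body in $\mathbb R^d$ is separated if no $(d-2)$-flat meets $d$ of its members. It is shown that there is a number $h(d)$, independent of the body, with the following property: if every $h(d)$ or fewer members of a separated family are met by a hyperplane, then one hyperplane meets all but at most $\lfloor (d-1)/2\rfloor$ members. This number of exceptions is optimal in every dimension, already for Euclidean unit balls, whatever number replaces $h(d)$. In particular, for $d\ge3$ there is no Helly number for hyperplane transversals to separated unit balls, which disproves a conjecture of Aronov, Goodman, Pollack and Wenger. Under the same separation assumption, the results extend to the distance to linear separability of two sets, measured by a common gauge. The value obtained for $h(d)$ is very large.

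**Keywords** Center hyperplane · Gauge · Hyperplane transversal · Helly-type theorem · Linear separation

**Mathematics Subject Classification** 52A35 · 90C47 · 90B85

## 1 Introduction

A center hyperplane of a finite set $A\subset\mathbb R^d$ minimizes the largest distance to the points of $A$. Such hyperplanes arise in facility location, in minmax orthogonal regression and in computing the width of a set. Plastria and Carrizosa [15] proved that, for arbitrary gauge distances, some center hyperplane of a full-dimensional set is at maximum distance from at least $d+1$ points. They obtained a similar result for the smallest perturbation that makes two sets linearly separable.

These active points yield candidate solutions. Since the problem is not convex, they do not certify global optimality: taken alone, they may admit a much better hyperplane. One would therefore like to know whether the optimal value is determined by a bounded number of data points. For a common gauge with unit ball $B$, the optimal value is at most $R$ exactly when the balls $a+RB$ have a hyperplane *transversal*, that is, a hyperplane meeting them all. The question thus asks for a Helly-type theorem.

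Some assumption on the balls is needed, and in the plane disjointness suffices. Danzer [5] proved that disjoint unit disks have a line transversal whenever every five of them do. Grünbaum [8] conjectured the same for disjoint translates of any convex body. Katchalski [13] proved this with a larger constant, and Tverberg [17] proved it with five.

The counterpart of disjointness for hyperplanes in $\mathbb R^d$ is the condition used by Goodman and Pollack [9]: no $(d-2)$-flat meets $d$ members of the family. Such families are called *separated*. Aronov, Goodman, Pollack and Wenger [2] showed that a Helly number for separated unit balls must be at least $d+3$, and conjectured that one exists. They later proved a Helly-type theorem for large families that are separated with a prescribed positive clearance [3]. To our knowledge the question without clearance has remained open for every $d\ge3$.

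In this paper we show that the conjecture is false in all these dimensions, and we determine what holds in its place. For separated translates of any convex body, transversals to all subfamilies of a suitable bounded size force a hyperplane that misses at most $\lfloor(d-1)/2\rfloor$ members. No smaller number works, even for Euclidean balls. The planar theorem is thus the case with no exception, while in $\mathbb R^3$ and $\mathbb R^4$ exactly one exception must be allowed.

Section 2 collects the basic facts on gauges and certificates. The upper bound is proved in Sects. 3.1–3.4 and its optimality in Sect. 3.5. Both are compared with the literature in Sect. 3.6. Section 4 treats the distance to linear separation.

## 2 Gauge balls and certificates

Let $d\ge2$, and let $B\subset\mathbb R^d$ be compact and convex with the origin in its interior. Let $\gamma$ be its gauge and $\gamma^\circ(u)=\max_{x\in B}\langle u;x\rangle$ the dual gauge. For a finite set $A$, the optimal value of the center hyperplane problem is
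$$R^*(A)=\min_H\ \max_{a\in A}\ \min_{x\in H}\gamma(x-a).$$
Thus $R^*(A)\le R$ if and only if the balls $a+RB$, $a\in A$, have a hyperplane transversal.

We call these balls *separated* if any $d$ or fewer points, chosen from distinct balls, are affinely independent. For $|A|\ge d$ this is the condition given above. By scaling it suffices to consider $R=1$.

Let $\|\cdot\|$ be the norm with unit ball $(B-B)/2$. Its dual norm is $\|u\|^\circ=(\gamma^\circ(u)+\gamma^\circ(-u))/2$. For a vector of weights $\lambda$, we write $|\lambda|_1$ for its $\ell_1$-norm and $\lambda^+,\lambda^-\ge0$ for its positive and negative parts. Inequalities and minima of such vectors are taken coordinatewise.

**Lemma 1** *Suppose that the balls $a+B$, $a\in A$, are separated.*

1. *If $\lambda\in\mathbb R^A$ has at most $d$ nonzero entries and $\sum_a\lambda_a=0$, then*
$$|\lambda|_1\le\Big\|\sum_a\lambda_aa\Big\|.\tag{1}$$
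2. *For every $T\subset A$ with $|T|=d$ there is a vector $n$, $\|n\|=1$, such that every affine function $f$ with linear part $u$ satisfies*
$$\|u\|^\circ\le|\langle u;n\rangle|+2\max_{a\in T}|f(a)|.\tag{2}$$

*Proof* 1. Otherwise we may assume $|\lambda|_1=1$ and $\sum\lambda_aa=(p-q)/2$ with $p,q\in B$. Take the points $a+q$ for $\lambda_a>0$ and $a+p$ for $\lambda_a<0$. Then $\lambda$ is an affine dependence among them, contrary to separation.

2. The differences of the points of $T$ span a linear hyperplane $L$. Choose a unit vector $n$ at distance $1$ from $L$. Every unit vector can be written $tn+x$ with $|t|\le1$, $x\in L$ and $\|x\|\le2$. By part 1, $x=\sum_{a\in T}\lambda_aa$ with $\sum\lambda_a=0$ and $|\lambda|_1\le2$. Since $\langle u;x\rangle=\sum\lambda_af(a)$, the inequality follows. $\square$

It is convenient to treat the two sides of a hyperplane separately. An affine function is *normalized* if its linear part has dual norm $1$. To the hyperplane $\langle u;x\rangle=\beta$ with $\|u\|^\circ=1$ we associate the normalized function
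$$f(x)=\langle u;x\rangle-\beta+\gamma^\circ(u)-1.$$
The ball $a+B$ meets the halfspace $\langle u;x\rangle\le\beta$ if and only if $f(a)\le1$. It meets the opposite closed halfspace if and only if $f(a)\ge-1$.

A *signed point* is a pair $z=(a_z,\varepsilon_z)\in A\times\{-1,1\}$. Put
$$\hat z=\varepsilon_z(a_z,1)\in\mathbb R^{d+1},\qquad s_z(f)=1-\varepsilon_zf(a_z).$$
The function $f$ *satisfies* $z$ if the slack $s_z(f)$ is nonnegative, and *violates* it otherwise. A set of signed points is *solvable* if some normalized function satisfies all its elements. In particular, $R^*(A)\le1$ if and only if $A\times\{-1,1\}$ is solvable.

For a unit vector $w$, a *$w$-certificate* is a vector $\mu\ge0$ of weights on at most $d+1$ signed points such that
$$\sum_z\mu_z=1,\qquad\sum_z\mu_z\hat z=(\alpha w,0)\quad\text{for some }\alpha>1.$$
For every affine function $f$ with linear part $u$ we then have
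$$\sum_z\mu_zs_z(f)=1-\alpha\langle u;w\rangle.\tag{3}$$
Each sign carries total weight $1/2$. Hence a certificate has an element of each sign with weight at least $1/(2d)$. Such elements are called *heavy*.

**Lemma 2** *An unsolvable set of signed points supports a $w$-certificate for every unit vector $w$.*

*Proof* Maximize $\langle u;w\rangle$ over all affine functions satisfying the set. This linear program is feasible. A solution of value at least $1$ could be scaled down to a normalized one, so the optimal value is less than $1$. A basic optimal dual solution is a vector $\mu\ge0$ with at most $d+1$ nonzero entries, $\sum\mu_z\hat z=(w,0)$ and $0<\sum\mu_z<1$. Divide it by $\sum\mu_z$. $\square$

A *circuit* of a subspace $N\subset\mathbb R^S$ is a nonzero vector of $N$ with inclusion-minimal support. We use the following standard fact [16]: every $\lambda\in N$ is a sum of at most $|S|$ circuits that *conform* to $\lambda$, meaning that each nonzero entry of a summand has the sign of the corresponding entry of $\lambda$.

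## 3 Helly-type properties of center hyperplanes

From now on
$$r=\lfloor(d-1)/2\rfloor.$$

**Theorem 3** *For every $d\ge2$ there is an integer $h(d)$ with the following property. Let $B$ be the unit ball of any gauge in $\mathbb R^d$, let $R>0$, and let $A$ be a finite set for which the balls $a+RB$ are separated. If $R^*(A')\le R$ for every $A'\subset A$ with $|A'|\le h(d)$, then some hyperplane meets all but at most $r$ of the balls. The balls that it misses all lie on the same side of it.*

Call a set of signed points *small* if it has at most $r$ elements, all of the same sign. Theorem 3 follows by applying the next result to $\mathcal Z=A\times\{-1,1\}$.

**Theorem 4** *For every $d\ge2$ there is an integer $h(d)$, independent of $B$, with the following property. Let $A$ be finite, let the balls $a+B$, $a\in A$, be separated, and let $\mathcal Z\subset A\times\{-1,1\}$. If every subset of $\mathcal Z$ with at most $h(d)$ elements is solvable, then $\mathcal Z\setminus E$ is solvable for some small set $E$.*

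We argue by contradiction. Throughout Sects. 3.1–3.4 we assume that all subsets of $\mathcal Z$ with at most $h$ elements are solvable, but that $\mathcal Z\setminus E$ is unsolvable for every small $E$.

The proof uses a large integer $m$ and a small number $\eta>0$, both depending only on $d$. The number $h$ is chosen last. Constants in $O(\cdot)$ depend only on $d$, and not on $m$ or $\eta$, unless stated otherwise.

### 3.1 Mutually compatible hyperplanes

For each normalized $f$, with linear part $u$, fix a unit vector $w(f)$ with $\langle u;w(f)\rangle=1$. We attach to $f$ a bounded collection of $w(f)$-certificates as follows. Start with $E=\emptyset$. Given a small set $E$, choose by Lemma 2 a certificate supported in $\mathcal Z\setminus E$. Then repeat the step with every small set $E\cup\{z\}$, where $z$ lies in the support of that certificate.

Let $S(f)$ be the union of the supports obtained, and $K(f)$ the set of elements that are heavy in at least one of these certificates. Then
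$$|S(f)|\le M:=(d+1)^{r+2}.$$
Every small set $E^*$ is avoided by one of these certificates. Indeed, starting from $\emptyset$, we may add an element of $E^*$ as long as the current certificate contains one.

It follows that $K(f)$ has at least $r+1$ elements of each sign. Otherwise its elements of one sign would form a small set meeting all these certificates. Therefore
$$|K(f)|\ge2r+2\ge d.\tag{4}$$

The next lemma combines $\epsilon$-nets with linear programming duality, in the spirit of Alon and Kleitman [1].

**Lemma 5** *If $h$ is large enough in terms of $d$, $m$ and $\eta$, there are normalized functions $f_1,\dots,f_m$ such that, for all $i\ne j$, the function $f_j$ satisfies $S(f_i)$ and $\|w(f_i)-w(f_j)\|\le\eta$.*

*Proof* The signed points violated by a function are those for which $\hat z$ lies in a certain open halfspace of $\mathbb R^{d+1}$. By the $\epsilon$-net theorem [10], for every probability measure on $\mathcal Z$ there is a subset, of size bounded in terms of $d$ and $\epsilon$, that meets every such set of measure greater than $\epsilon$. For large $h$ this subset is solvable. Hence some normalized function violates a set of measure at most $\epsilon$.

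Choose one normalized function for each possible set of violated points. The minimax theorem gives a distribution on these finitely many functions under which each $z\in\mathcal Z$ is violated with probability at most $\epsilon$.

By the usual volume bound, the unit sphere can be partitioned into at most $Q=(1+4/\eta)^d$ parts of diameter at most $\eta$. Condition on $w(f)$ lying in the most probable part. Each $z$ is then violated with probability at most $Q\epsilon$. Draw $f_1,\dots,f_m$ independently from the conditioned distribution. The probability that some $f_j$ violates an element of some $S(f_i)$, $i\ne j$, is at most $m^2MQ\epsilon$. This is less than $1$ for small $\epsilon$. $\square$

Let $u_i$ be the linear part of $f_i$, and write $w_i,S_i,K_i$ for $w(f_i),S(f_i),K(f_i)$. For $i\ne j$ put
$$D_{ij}=\|u_i-u_j\|^\circ\le2,\qquad\Lambda_{ji}=1-\langle u_j;w_i\rangle\le\eta.$$
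For a certificate $\mu$ attached to $f_i$, equation (3) gives $0\le\sum\mu_zs_z(f_j)<\Lambda_{ji}$. Moreover $\Lambda_{ij}+\Lambda_{ji}=\langle u_i-u_j;w_i-w_j\rangle$. Consequently
$$0<\Lambda_{ji}\le\eta D_{ij},\qquad 0\le s_z(f_j)\le2d\,\Lambda_{ji}\quad(z\in K_i).\tag{5}$$

### 3.2 Structural properties

Separation bounds the number of points that are almost active for two of these functions.

**Lemma 6** *For $j\ne k$ the set*
$$Y_{jk}=\{z\in\mathcal Z:|s_z(f_j)|+|s_z(f_k)|\le D_{jk}/16\}$$
*has at most $2d-2$ elements.*

*Proof* Otherwise it has $d$ elements of one sign $\varepsilon$. Apply part 2 of Lemma 1 to their underlying points. Choose $p,q$ with $\max(|p|,|q|)=1$ so that the linear part $u$ of
$$f=p(f_j-\varepsilon)+q(f_j-f_k)/D_{jk}$$
vanishes at $n$. At the $d$ points we have $|f|\le3/16$, so $\|u\|^\circ\le3/8$.

On the other hand, $\|u\|^\circ\ge|q|-|p|$, and evaluation at $w_j$ gives $\|u\|^\circ\ge|p|-\eta$ by (5). Hence $\|u\|^\circ\ge1/2-\eta$, a contradiction. $\square$

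We now select three of the functions. Their slacks are denoted by $s^-_z,s^0_z,s^+_z$.

**Lemma 7** *There are normalized functions $f_-,f_0,f_+$ with linear parts $u_-,u_0,u_+$, vectors $w,v$, and a set $S\subset\mathcal Z$ with $|S|\le M$ such that, with*
$$\Lambda_\pm=1-\langle u_\pm;w\rangle,\qquad y_\pm=\pm\langle u_\pm;v\rangle,$$
*the following hold.*

1. *$\|w\|=\langle u_0;w\rangle=1$, $\|v\|\le2$, $\langle u_0;v\rangle=0$, $0<y_\pm\le4$ and $0<\Lambda_\pm\le3\eta y_\pm$.*
2. *Both $f_-$ and $f_+$ satisfy $S$. For every small $E$, the set $S\setminus E$ supports a $w$-certificate.*
3. *The set $Y=\{z\in S:s_z^-/y_-+s_z^+/y_+\le1/64\}$ has at most $2d-2$ elements.*
4. *There is $\sigma\ge0$ such that at least $d$ elements of $Y$ have $s_z^+\le\sigma$, and every element of $Z=\{z\in Y:s_z^+\le3\sigma\}$ satisfies*
$$s_z^-\le\Lambda_-/4,\qquad s_z^+\le O(\eta)\,y_+,\qquad0\le s_z^0\le O(\eta)\min(y_-,y_+).$$

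*Proof* We pass several times to subsets of the indices. Taking $m$ large in terms of $d$ ensures that enough indices remain.

*Common points.* By the sunflower lemma [7], we may assume that all intersections $S_i\cap S_j$, $i\ne j$, equal one set $S_*$. Every $f_j$ satisfies $S_*$.

Let $j,k$ maximize $D_{jk}$. For $i\ne j,k$ and $z\in K_i$, (5) gives $s_z(f_j)+s_z(f_k)\le4d\eta D_{jk}$, so $K_i\subset Y_{jk}$. The sets $S_i\setminus S_*$ are disjoint. By Lemma 6, after discarding $j$, $k$ and at most $2d-2$ further indices, we have $K_i\subset S_*$ for all $i$. By the pigeonhole principle we may assume that all $K_i$ coincide.

By (4), choose a $d$-element subset $T$ of this common set. Its underlying points are distinct, because the slacks of $(a,1)$ and $(a,-1)$ add up to $2$. Put $\sigma_j=\max_{z\in T}s_z(f_j)$. Then
$$0\le\sigma_j\le2d\,\Lambda_{ji}\le2d\eta D_{ij}\qquad(i\ne j).\tag{6}$$
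By the pigeonhole principle again, we may assume that
$$Z_*=\{z\in S_*:s_z(f_j)\le3\sigma_j\}$$
does not depend on $j$.

*Ordering the functions.* Let $n$ be the vector of Lemma 1 for the points underlying $T$, and put $t_j=\langle u_j;n\rangle$. If $\sum c_j=0$, then (2) applied to $\sum c_jf_j$ gives
$$\Big\|\sum c_ju_j\Big\|^\circ\le\Big|\sum c_jt_j\Big|+2\sum|c_j|\sigma_j.\tag{7}$$
Together with (6), this yields
$$|t_i-t_j|\le D_{ij}\le2|t_i-t_j|.\tag{8}$$
In particular the $t_j$ are distinct.

Now fix $j$ with $\sigma_j$ smallest. Replacing $n$ by $-n$ if necessary, assume that $t_i>t_j$ for at least half of the other indices. Suppose $t_j<t_i<t_k$, and write $t_i=(1-\theta)t_j+\theta t_k$. By (7), the vector $e=(1-\theta)u_j+\theta u_k-u_i$ has $\|e\|^\circ\le4\sigma_i+2\theta\sigma_k$. Hence, by (6),
$$\begin{aligned}(1-\theta)(\Lambda_{jk}-\Lambda_{ji})&=\theta\Lambda_{ki}+\Lambda_{ik}+\langle e;w_i-w_k\rangle\\&\ge\frac{\theta\sigma_k+\sigma_i}{2d}-\eta(4\sigma_i+2\theta\sigma_k)\ \ge\ \frac{\sigma_j}{4d}.\end{aligned}$$
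Thus $\Lambda_{ji}$ grows by at least $\sigma_j/(4d)$ at each step as $t_i$ increases. Except possibly for the first $48d$ indices after $j$, we have
$$\Lambda_{ji}\ge12\sigma_j.\tag{9}$$

*The three functions.* Let $k$ be the last index. By Lemma 6 we can choose $i$ with $t_j<t_i<t_k$ such that (9) holds and $S_i\cap Y_{jk}\subset S_*$. Set
$$(f_-,f_0,f_+)=(f_j,f_i,f_k),\quad w=w_i,\quad v=n-t_iw,\quad S=S_i,\quad\sigma=\sigma_k.$$
Then $y_-=t_i-t_j-t_i\Lambda_-$ and $y_+=t_k-t_i+t_i\Lambda_+$. Since $|t_i|\le1$, (5) and (8) give
$$D_{ij}/3\le y_-\le2D_{ij},\qquad D_{ik}/3\le y_+\le2D_{ik},\qquad y_\pm\le4D_{jk}.$$
Part 1 follows, and part 2 holds by construction. The last inequality gives $Y\subset S_i\cap Y_{jk}\subset S_*$, which proves part 3.

By (6) and (9), all elements of $Z_*$ satisfy the estimates in part 4. In particular $Z_*\subset Y$. As $Y\subset S_*$, we conclude that $Z=Z_*\supset T$, which proves part 4. $\square$

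### 3.3 A lemma on supports

The following lemma is independent of the geometry. It is the step that yields the exact number of exceptions.

Let $\Phi$ be a norm and $G$ a linear form on $\mathbb R^Y$, where $Y$ is finite. A nonzero vector $x\ge0$ is called *$t$-positive* if $\Phi(x)\le tG(x)$, and *$t$-negative* if $\Phi(x)\le-tG(x)$.

**Lemma 8** *For all $k$ and $C\ge1$ there is $C'=C'(k,C)$ with the following property. Suppose that $|Y|\le k$, and that for each $x\in\mathbb R^Y$ there is $p$ with*
$$0\le p\le x^++x^-,\qquad\Phi(x^+)+\Phi(p)\le C\big(\Phi(x)+|G(p)|\big).\tag{10}$$
*Then there is a finite family of $C'$-positive vectors such that*

1. *the support of every $C$-positive vector contains the support of a member of the family;*
2. *no $C$-negative vector is supported in the union of their supports.*

*Proof* Take a sequence $C=t_0<t_1<\cdots$ growing sufficiently fast in terms of $k$ and $C$. The collection of supports of $t_i$-positive vectors increases with $i$. It is therefore the same for $t=t_i$ and $t'=t_{i+1}$ for some $i\le2^k$. Put $C'=t_{2^k}$, and choose one $t$-positive vector for each minimal support in this collection. Part 1 holds. Moreover:

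($*$) No $t'$-positive vector has its support strictly contained in that of a chosen vector.

In the rest of this proof, constants in $O(\cdot)$ depend on $k,C,t$ but not on $t'$.

Suppose that a $C$-negative vector $b$ is supported in the union of the chosen supports. Among the nonnegative combinations of the chosen vectors that dominate $b$, take one with the smallest sum of coefficients. Write its nonzero terms as $x_1,\dots,x_\ell$, where $1\le\ell\le2^k$, and put
$$X_q=x_1+\dots+x_q,\qquad X_0=0,\qquad c=X_\ell-b\ge0.$$
By minimality, $c$ vanishes somewhere on the support of each $x_q$. The number $\Gamma=G(c)=\sum_qG(x_q)+|G(b)|$ satisfies
$$0<G(x_q)\le\Gamma,\qquad\Phi(x_q),\ \Phi(X_q),\ \Phi(c)\le t\Gamma.$$

Let $p_*$ maximize $|G(p)|$ on the nonempty compact set
$$\{p:0\le p\le X_\ell,\ \Phi(p)\le2C|G(p)|\},$$
and put $\Delta=|G(p_*)|$. If $x^++x^-\le X_\ell$, the vector $p$ in (10) either has $|G(p)|\le\Phi(x)$ or belongs to this set. In both cases
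$$\Phi(x^+)\le C(2\Phi(x)+\Delta).$$
Consequently every $x$ with $0\le x\le X_\ell$ is the sum of the pieces $p_q=(x-X_{q-1})^+-(x-X_q)^+$, and these satisfy
$$0\le p_q\le\min(x,x_q),\qquad\Phi(p_q)=O(\Phi(x)+\Gamma+\Delta).$$

If $\Delta\le2\ell\Gamma$, split $x=c$ in this way. Some piece has $G(p_q)\ge\Gamma/\ell$ and $\Phi(p_q)=O(\Gamma)$. It is $t'$-positive, and its support is strictly contained in that of $x_q$. This contradicts ($*$).

If $\Delta>2\ell\Gamma$, split $x=p_*$. Some piece has $|G(p_q)|\ge\Delta/\ell>2\Gamma$ and $\Phi(p_q)=O(|G(p_q)|)$.

- If $G(p_q)>0$, take the largest $\theta$ with $x'=p_q-\theta x_q\ge0$. Then $0\le\theta\le1$, so $G(x')\ge G(p_q)/2$.
- If $G(p_q)<0$, take the largest $\theta$ with $x'=x_q-\theta p_q\ge0$. Then $G(x')=G(x_q)+\theta|G(p_q)|$.

In both cases $G(x')>0$ and $\Phi(x')=O(G(x'))$, and the support of $x'$ is strictly contained in that of $x_q$. This again contradicts ($*$). $\square$

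### 3.4 Proof of Theorem 4

We use the objects of Lemma 7. Put
$$\delta_\pm=\frac{\Lambda_\pm}{y_\pm}\in(0,3\eta],\qquad g_z^\pm=\delta_\pm-\frac{s_z^\pm}{y_\pm}\quad(z\in S).$$
Let $N$ be the space of all $\lambda\in\mathbb R^S$ such that
$$\sum_z\lambda_z\hat z=(\alpha w+\zeta v,0)\quad\text{for some }\alpha,\zeta\in\mathbb R.$$
The vectors $w,v$ are independent, so $N$ is the kernel of a linear map into a space of dimension $d-1$. Every circuit of $N$ therefore has at most $d$ nonzero entries, and any $d$ elements of $S$ support a circuit.

For $\lambda\in N$ write $\Sigma=\sum_z\lambda_z$. Direct computation gives
$$\langle s^0;\lambda\rangle=\Sigma-\alpha,\qquad\langle g^\pm;\lambda\rangle=b_\pm(\alpha-\Sigma)\pm\zeta,\qquad\text{where }b_\pm=\frac{1-\Lambda_\pm}{y_\pm}\ge\frac18.\tag{11}$$

Define $\Omega(\lambda)=\sum_z\omega_z|\lambda_z|$, with weights
$$\omega_z=\begin{cases}\delta_-+s_z^-/y_-&(z\in Y),\\ s_z^-/y_-+s_z^+/y_+&(z\in S\setminus Y).\end{cases}$$
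All weights are positive, and $\omega_z>1/64$ outside $Y$. On $\mathbb R^Y$ define a norm and a linear form by
$$\Phi(x)=\min_{\lambda\in N}\big\{\Omega(\lambda)+|\lambda_Y-x|_1\big\},\qquad G(x)=\sum_{z\in Y}\Big(g_z^++\frac{\delta_-}2\Big)x_z,$$
where $\lambda_Y$ is the restriction of $\lambda$ to $Y$. Note that $\Phi(x)\le|x|_1$ and $|G(x)|\le|x|_1/32$.

*Step 1: circuits are almost of one sign.* We claim that every circuit $\lambda$, after a change of sign if necessary, satisfies
$$|\lambda^-|_1\le4|G(\lambda_Y^+)|+14\,\Omega(\lambda).\tag{12}$$
A circuit containing both $(a,1)$ and $(a,-1)$ consists of these two elements with equal weights, and the claim is trivial. For any other circuit, choose the sign so that $\alpha\ge0$. Applying (1) to the weights $\varepsilon_z\lambda_z$ gives $|\lambda|_1\le\alpha+2|\zeta|$.

Put $J=|\langle g^+;\lambda\rangle|+|\langle g^-;\lambda\rangle|$. By (11), $|\alpha-\Sigma|\le4J$ and $|\zeta|\le J$. Hence
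$$2|\lambda^-|_1=|\lambda|_1-\Sigma\le6J.$$
The definition of the weights gives
$$J\le|G(\lambda_Y)|+4\Omega(\lambda)\le|G(\lambda_Y^+)|+\tfrac1{32}|\lambda^-|_1+4\Omega(\lambda),$$
and (12) follows.

*Step 2: condition (10) holds with $C=O(1)$.* Let $\lambda$ attain $\Phi(x)$. If $\lambda=0$, take $p=0$. Otherwise write $\lambda$ as a conforming sum $\sum_q\pm\lambda^q$ of at most $M$ circuits, where each $\lambda^q$ satisfies (12). Put $p_q=(\lambda^q_Y)^+$ and $\Delta=\max_q|G(p_q)|$.

Since $\Omega(\lambda^q)\le\Omega(\lambda)\le\Phi(x)$, both $|(\lambda^q)^-|_1$ and $\Phi(p_q)$ are $O(\Phi(x)+\Delta)$. By conformity, $\lambda_Y^+$ is a sum whose $q$-th term is $p_q$ or $(\lambda_Y^q)^-$. Also $|x^+-\lambda_Y^+|_1\le\Phi(x)$. Thus $\Phi(x^+)=O(\Phi(x)+\Delta)$.

Choose $q$ attaining $\Delta$, and put $p=\min(p_q,x^++x^-)$. As $p_q\le\lambda_Y^++\lambda_Y^-$, we have $|p-p_q|_1\le\Phi(x)$. Hence $\Phi(p)=O(\Phi(x)+\Delta)$ and $\Delta\le|G(p)|+\Phi(x)$. This proves (10).

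*Step 3: certificates give $8$-positive vectors.* Let $\mu$ be a $w$-certificate supported in $S$. Then $\mu\in N$, and (3) gives $\sum\mu_zs_z^\pm/y_\pm\le\delta_\pm$. Put $I=\sum_{z\notin Y}\mu_zs_z^+/y_+\le\delta_+$. The weight of $\mu$ outside $Y$ is at most $64(I+\delta_-)\le1/4$. Since $\langle g^+;\mu\rangle\ge0$,
$$G(\mu_Y)\ge I-64\delta_+(I+\delta_-)+\tfrac38\delta_-\ge\tfrac14(I+\delta_-).$$
On the other hand, $\Phi(\mu_Y)\le\Omega(\mu)\le I+2\delta_-$. So $\mu_Y$ is $8$-positive.

*Step 4: any $d$ elements of $Z$ support an $O(1)$-negative vector.* Take a circuit $\lambda$ supported on these elements and satisfying (12), and put $p=\lambda_Y^+$. On $Z$ we have $\omega_z\le2\delta_-$. Since $\delta_-$ is small, (12) gives
$$|\lambda^-|_1=O\big(|G(p)|+\delta_-|p|_1\big).\tag{13}$$
In particular $p\ne0$.

By (11), the vector $g=g^++g^-+(b_++b_-)s^0$ is orthogonal to $N$. By part 4 of Lemma 7, for $z\in Z$ we have $|g_z|=O(\eta)$ and $g_z\ge g_z^++\frac34\delta_-$. Therefore
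$$G(p)+\tfrac14\delta_-|p|_1\le\langle g;\lambda^+\rangle=\langle g;\lambda^-\rangle\le O(\eta)\big(|G(p)|+\delta_-|p|_1\big).$$
For small $\eta$ this forces $G(p)\le-\delta_-|p|_1/8$. Using (13) again, we obtain $\Phi(p)\le\Omega(\lambda)+|\lambda^-|_1=O(|G(p)|)$, as claimed.

Fix $C\ge8$, depending only on $d$, large enough for Steps 2 and 4. Let $C'=C'(2d-2,C)$ be given by Lemma 8. Neither constant depends on $\eta$.

*Step 5: the support of every $C'$-positive vector $x$ contains elements of $Z$ of both signs.* The coefficient of $x_z$ in $G$ is $(\kappa-s_z^+)/y_+$, where $\kappa=\Lambda_++\delta_-y_+/2$. Apply Step 4 to $d$ elements with $s_z^+\le\sigma$. One of them must have a negative coefficient, so $\kappa<\sigma$. Hence $G(x)>0$ implies
$$\sum_zx_zs_z^+<\sigma|x|_1.\tag{14}$$
Every $\lambda\in N$ has $\sum\varepsilon_z\lambda_z=0$, and $\omega_z>1/64$ outside $Y$. So, for small $\eta$,
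$$\Big|\sum_z\varepsilon_zx_z\Big|\le64\,\Phi(x)\le64C'G(x)\le64C'(\delta_++\delta_-)|x|_1\le\tfrac13|x|_1.$$
Each sign thus carries at least one third of the weight of $x$. By (14), the support has an element of each sign with $s_z^+\le3\sigma$, that is, an element of $Z$.

*Step 6: conclusion.* Take the family given by Lemma 8, and let $U$ be the intersection of $Z$ with the union of its supports. By Step 4 and part 2 of that lemma, $|U|\le d-1$. The elements of $U$ of one of the two signs therefore form a small set $E$.

By Step 5, $E$ meets the support of every member of the family. It then meets the support of every $C$-positive vector. By Step 3, it meets the support of every $w$-certificate in $S$. This contradicts part 2 of Lemma 7, and proves Theorems 4 and 3. $\square$

### 3.5 Necessity of the exceptions

In this subsection $|\cdot|$ denotes the Euclidean norm, and $e(\theta)=(\sin\theta,\cos\theta)$. We first build a three-dimensional configuration that forces one exception.

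Fix an integer $N\ge1$ and a small $\psi>0$. Let $Q\subset\mathbb R\times\mathbb R^2$ consist of the following $6N+4$ points $(t,p)$:
$$a=(1,0),\qquad b=(-1,0),\qquad g=\Big(0,\Big(\frac1{N\psi},0\Big)\Big),$$
$$c_i=\Big(t_i,\,-\frac{t_i+1}{\cos\psi}\,e(i\psi)\Big),\qquad t_i=\frac{3(i+4N)}\psi\qquad(-3N\le i\le3N).$$

**Lemma 9** *For all sufficiently small $\psi$ the following hold.*

1. *For each integer $j$ with $|j|\le N$, the function $f_j(t,p)=t+\langle e(j\psi);p\rangle$ has absolute value at most $1$ on $Q\setminus\{c_j\}$.*
2. *No function $f(t,p)=xt+\langle e(\theta);p\rangle+\beta$ has absolute value at most $1$ on all of $Q$.*
3. *If $\lambda\ne0$ is an affine dependence among the $t$-coordinates of three points $(t_q,p_q)$ of $Q$, then $|\sum\lambda_qp_q|>|\lambda|_1$.*

*Proof* 1. We have $f_j(a)=1$, $f_j(b)=-1$ and $|f_j(g)|\le1$. For $i\ne j$,
$$f_j(c_i)=-1+(t_i+1)\Big(1-\frac{\cos((i-j)\psi)}{\cos\psi}\Big).$$
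The last term is nonnegative and tends to $0$ with $\psi$.

2. Suppose that such an $f$ exists. Changing its sign, we may assume $|\theta|\le\pi/2$. The points $a,b$ give $|x|+|\beta|\le1$. The point $g$ then gives $|\sin\theta|\le2N\psi$, so $|\theta|\le3N\psi$. Choose $i$ with $|i|\le3N$ and $|\theta-i\psi|<\psi$. Since $xt_i+\beta\le t_i$,
$$f(c_i)\le t_i-(t_i+1)\frac{\cos(\theta-i\psi)}{\cos\psi}<-1,$$
a contradiction.

3. For the triple $a,b,c_i$ we may take $\lambda=(-(t_i+1)/2,\,(t_i-1)/2,\,1)$. Then $|\lambda|_1=t_i+1$, while $|\sum\lambda_qp_q|=(t_i+1)/\cos\psi$.

For the other triples it suffices to use the first coordinate of $p$. Let $\psi\to0$. This coordinate tends to infinity at $g$ and stays bounded at all other points. In a triple containing $g$, the ratio $|\lambda_g|/|\lambda|_1$ stays bounded away from zero, so the inequality holds for small $\psi$.

In each remaining triple, the values $\psi t/3$ tend to three distinct integers $s_1<s_2<s_3$, and the first coordinates of $p$ tend to $-3s_q(s_q-4N)$. With $|\lambda|_1=2$, the absolute value of the first coordinate of $\sum\lambda_qp_q$ tends to $3(s_2-s_1)(s_3-s_2)\ge3$. $\square$

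**Theorem 10** *For every $d\ge3$ and every $h$ there is a finite separated family of Euclidean unit balls in $\mathbb R^d$ such that any $h$ or fewer of them have a hyperplane transversal, while every hyperplane misses at least $r=\lfloor(d-1)/2\rfloor$ of them.*

*Proof* Write points as $(\xi,p)\in\mathbb R^{d-2}\times\mathbb R^2$. We first use translates of the flat disk $D=\{(0,p):|p|\le1\}$. The zero set of a nonconstant function $f(\xi,p)=\ell(\xi)+\langle e;p\rangle$, with $\ell$ affine, meets the disk centered at $(\xi,p)$ if and only if $|f(\xi,p)|\le|e|$.

Take $N\ge\max(h,r)$ and $\psi$ small. Form $r$ disjoint pairs from the $d-1$ vertices of a simplex in $\mathbb R^{d-2}$. Parametrize the line through each pair affinely by $t$, and place a copy of $Q$ over it. If $d$ is even, one vertex $\xi_*$ remains, and we add the points $(\xi_*,(3s,0))$ for $s=1,\dots,r$. The disks centered at all these points have three properties.

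(a) *Any $h$ of them have a transversal with $|e|=1$.* Let $\ell$ be the affine function equal to $t$ on each line, and to $0$ at $\xi_*$. For $|j|\le N$, the zero set of $\ell(\xi)+\langle e(j\psi);p\rangle$ meets all disks except those at the copies of $c_j$. One of these $2N+1$ hyperplanes meets any given $h$ disks.

(b) *Every hyperplane misses at least $r$ disks.* If $e\ne0$, it misses a disk in each copy of $Q$, by Lemma 9. If $e=0$, then $\ell$ is nonzero at $\xi_*$ or does not vanish identically on one of the lines. In either case at least $r$ disks are missed.

(c) *Every circuit $\lambda$ of the space of affine dependences of the $\xi$-coordinates satisfies $|\sum\lambda_qp_q|>|\lambda|_1$.* Indeed, such a circuit is supported on three points in one copy of $Q$, or on two points over $\xi_*$.

By compactness, (b) persists under small changes of the centers and of $D$. Choose $\rho>1$ so close to $1$ that (b) holds for $\rho D$ and (c) holds with right side $\rho|\lambda|_1$. For the disks $\rho D$, property (a) also persists under small changes of the centers.

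We now apply a symbolic perturbation, as in [6]. Number all entries of all the vectors $\xi$, and add $\epsilon^{2^k}$ to the $k$-th entry, where $\epsilon>0$ is small. Given $d$ centers, let $L(\epsilon)$ be the $(d-1)\times d$ matrix with their perturbed columns $(\xi,1)$. Let $\lambda(\epsilon)$ be its vector of signed maximal minors.

Distinct products of the perturbations have distinct degrees in $\epsilon$. Hence every nonzero coefficient of the polynomial $\lambda(\epsilon)$ is, up to sign and padding with zeros, the vector of signed maximal minors of a submatrix of $L(0)$ obtained by deleting equally many rows and columns. Deleting all rows except the row of ones gives a nonzero coefficient. So $\lambda(\epsilon)$ spans the kernel of $L(\epsilon)$ for small $\epsilon$, and its direction tends to that of its lowest nonzero coefficient $\lambda^*$.

By continuity $L(0)\lambda^*=0$. The submatrix defining $\lambda^*$ has a one-dimensional kernel, so $\lambda^*$ is a circuit. By (c), for small $\epsilon$, every nonzero affine dependence $\lambda$ among $d$ of the perturbed $\xi$-coordinates satisfies $|\sum\lambda_qp_q|>\rho|\lambda|_1$. An affine dependence among points chosen from $d$ distinct perturbed disks would contradict this inequality. Thus the perturbed disks are separated.

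Separation also persists under a small enlargement of the disks. Replace $\rho D$ by a sufficiently close ellipsoid containing it. Separation, (b) and the transversals in (a) are all preserved. Finally, map the ellipsoid linearly onto the unit ball. $\square$

The separation assumption in Theorem 3 cannot be dropped, even if more exceptions are allowed.

*Example 11* Fix $h$ and $k$, and use Euclidean distances. A compact convex subset of the unit ball with width $2$ is the whole ball. By compactness, there is $R<1$ such that $R^*(A')\le R$ for every set $A'$ of at most $h$ points on the unit sphere. A sufficiently dense finite subset $A$ of the sphere nevertheless has $R^*(A\setminus E)>R$ whenever $|E|\le k$. $\square$

### 3.6 Connection with known results

For $d=2$ we have $r=0$. Theorem 3 then gives the finite Helly number for disjoint translates first obtained by Katchalski [13], though not Tverberg's optimal value [17].

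For $d\ge3$ we have $r\ge1$, so Theorem 10 disproves the conjecture of [2]. Its families have more than $h$ members, so restricting the conjecture to large families does not save it.

The theorem in [3] needs only subfamilies of size $2d+2$, and it allows convex sets of different shapes. However, the family must be separated with a clearance proportional to the largest diameter of a member, and its size must exceed a bound depending on that clearance. Theorem 10 shows that this dependence cannot be removed. Theorem 3 holds without clearance and for families of every size.

Katchalski and Lewis [14] proved that if every three members of a planar family of disjoint translates have a line transversal, then some line misses only boundedly many members. Holmsen [11] obtained a higher-dimensional analogue, which is the closest earlier result in form to Theorem 3. Our local hypothesis is stronger than in theorems of that kind. In return, Theorems 3 and 10 determine the number of exceptions exactly.

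For line transversals, Holmsen and Matoušek [12] showed that disjoint translates of convex bodies in $\mathbb R^3$ have no Helly number independent of the body. For disjoint unit balls in $\mathbb R^d$, in contrast, Cheong, Goaoc, Holmsen and Petitjean [4] proved that the Helly number is at most $4d-1$. Their theorem has no analogue for flats of higher dimension.

**Corollary 12** *Let $2\le k\le d-1$. For every $h$ there is a finite family of Euclidean unit balls in $\mathbb R^d$ such that no $(k-1)$-flat meets $k+1$ of them, any $h$ of them are met by a $k$-flat, and no $k$-flat meets them all.*

*Proof* Take the centers given by Theorem 10 in $\mathbb R^{k+1}\subset\mathbb R^d$. Orthogonal projection onto $\mathbb R^{k+1}$ increases neither the dimension of a flat nor its distance to any center. All three properties follow. $\square$

## 4 Distance to linear separation

Let $\mathcal S^\ge,\mathcal S^\le\subset\mathbb R^d$ be finite. Following Plastria and Carrizosa [15], their *distance to linear separability* $\tau(\mathcal S^\ge,\mathcal S^\le)$ for a common gauge is the least $R\ge0$ such that moving each point within its ball $a+RB$ can place the two sets in opposite closed halfspaces. A point belonging to both sets is moved independently in each. As observed in [15], $\tau(A,A)=R^*(A)$.

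**Theorem 13** *Let $d\ge2$ and $R>0$, and suppose that the balls $a+RB$, $a\in\mathcal S^\ge\cup\mathcal S^\le$, are separated. Assume that $\tau(P,P')\le R$ whenever $P\subset\mathcal S^\ge$, $P'\subset\mathcal S^\le$ and $|P|+|P'|\le h(d)$. Then one can delete at most $\lfloor(d-1)/2\rfloor$ points from one of the two sets so that the distance to linear separability is at most $R$.*

*The number $\lfloor(d-1)/2\rfloor$ cannot be reduced, even for the Euclidean norm, with a larger $h(d)$, and with deletions allowed from both sets.*

*Proof* Scale so that $R=1$. By Sect. 2, $\tau(P,P')\le1$ if and only if $(P\times\{-1\})\cup(P'\times\{1\})$ is solvable. The first assertion is therefore Theorem 4.

For the second, let $\mathcal S^\ge=\mathcal S^\le=A$, where $A$ is the set of centers in Theorem 10. The hypothesis holds because $\tau(P,P')\le R^*(P\cup P')$. After fewer than $r$ deletions, both sets contain a common set $A'$ with $|A\setminus A'|<r$. Their distance to linear separability is then at least $\tau(A',A')=R^*(A')>1$. $\square$

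## 5 Concluding remarks

For separated balls of a common gauge, subproblems of bounded size control both the center hyperplane problem and the distance to linear separation, up to $\lfloor(d-1)/2\rfloor$ data points. This number is exact in every dimension.

The proof gives a very large $h(d)$, and we have made no attempt to optimize it. Its least possible value is five for $d=2$ by [17] and remains open for $d\ge3$. The proof also uses in an essential way that all points have the same gauge. It would be of interest to know which families of mixed gauges, as studied in [15], admit a similar theorem.
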